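# ONE BIT AT A TIME, TWO GRAPHS: DYNAMICS AND SYNCHRONOUS DEPENDENCE FROM SLOW, ASYNCHRONOUS, UNCALIBRATED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion with correlated innovations carries two graphs: the support of its drift Jacobian and the support of its innovation precision. Reading them from a transition score requires pairs of complete states, measured accurately and close together in time. We prove that both graphs remain identifiable when no state is ever observed. The variables may be read one at a time, with an arbitrarily long pause between readings, through unknown nonlinear sensors that return a single noisy bit. If the pauses have any jitter, two stationary systems with Lipschitz drifts and sub-Gaussian states generate the same data exactly when they differ by a change of units. When sensors mix the coordinates, an observable system is identified up to an affine map, and one generic binary sensor makes it observable. For sparse networks of $D$ variables, $O(\log D)$ readings per variable recover both graphs in polynomial time. For contractive drifts, finitely many gap lengths can replace jitter. This last result follows from a sharp, dimension-free theorem: the generator inherits the sector of the drift Jacobian.

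## 1 INTRODUCTION

Two recorded variables can move together because one drives the other or because their innovations are dependent. Anonymous (2026) represents these mechanisms by a dynamics graph and a synchronous graph. Their method, CAST, separates the two using derivative blocks of the transition score. Their analysis also locates the limits of that readout. A gap $\Delta$ creates a bias of order $\Delta$, and measurement noise creates a bias of order $1/\Delta$, so no choice of gap removes both. All variables must also share their timestamps, and channel-wise missingness is left open.

These difficulties usually occur together. A scanner visits different locations at different times, returns to each only slowly, and reports a noisy transformation of the quantity of interest. The synchronous graph looks especially fragile in this setting, since it describes an instant at which no two variables are seen. We ask whether the obstruction belongs to the readout or to the data.

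We show that the data still determine both graphs. The expectation of a product of readings is analytic in each gap between them. Irregular gaps therefore determine what would happen if those readings were taken at the same instant. We call these *virtual replicates*. They remove the sensor noise and synchronize the channels. The constancy of the innovation covariance then calibrates the sensors.

**Contributions.** **(i)** We prove that slow asynchronous readings determine the law of the noise-free signal in continuous time, and we find all observable systems compatible with that law. The drift, innovation covariance, sensors, and state dimension are all unknown. **(ii)** We prove two dimension-free analyticity theorems. One covers sparse networks at any coupling strength. The other covers contractive networks of any density and has the optimal angle. **(iii)** We recover both graphs of a sparse nonparametric network from $O(\log D)$ episodes. We also prove that the logarithm, some irregularity, and an exponential cost in the gap are necessary.

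## 2 PRELIMINARIES

**Continuous-time model and structural targets.** Let

$$\mathrm dX_t=F(X_t)\,\mathrm dt+\Sigma^{1/2}\,\mathrm dW_t,\qquad X_t\in\mathbb R^D,\quad \Sigma\succ0. \tag{1}$$

Throughout, $F$ is globally Lipschitz, $X$ is stationary with marginal law $\rho$, and $\int e^{\varepsilon|x|^2}\mathrm d\rho<\infty$ for some $\varepsilon>0$. The dynamics graph $G_{\rm dyn}$ contains $i\to j$, for $i\ne j$, when $F_j$ depends on $x_i$. The synchronous graph $G_{\rm inst}$ is the off-diagonal support of $\Theta=\Sigma^{-1}$.

We write $P_t$ for the semigroup, $\mathcal L$ for the generator, $\langle f,g\rangle=\int fg\,\mathrm d\rho$, and $\|\cdot\|_p$ for the norm of $L^p(\rho)$.

**Sensors.** There are finitely many sensors. Sensor $a$ is an unknown Markov kernel $K_a$ from $\mathbb R^D$ to $\mathbb R$. Reading it at time $t$ returns $Y\sim K_a(X_t,\cdot)$, and readings are conditionally independent given the path. A *system* is a tuple $(D,F,\Sigma,\rho,K)$. Its *signal* is the process of output laws

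$$Z_t=(K_a(X_t,\cdot))_a .$$

A system is *observable* if, for every $\varepsilon>0$, the state $X_0$ is almost surely a measurable function of $(Z_t:t\in\mathbb Q\cap[0,\varepsilon])$.

The main example is that of *coordinate sensors*. Here there is one sensor per variable, $K_j$ depends only on $x_j$, and different values of $x_j$ give different output laws. This includes additive noise of unknown law, Poisson counts with an unknown monotone rate, and single bits with an unknown monotone success probability. No continuity is required.

**Schedules.** Fix a gap law $\nu$ on $(0,\infty)$. In the *serial* schedule, readings are separated by independent gaps of law $\nu$, and each reading uses one independently and uniformly chosen sensor. In the *parallel* schedule, each sensor has its own independent renewal clock with gap law $\nu$, started at time zero. Times and sensor labels are recorded and are independent of the system. Let $\Lambda$ be the set of nonempty finite sums of positive points in the support of $\nu$.

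For $0\le\theta<\pi/2$, call (1) *$\theta$-contractive* if there is $\lambda>0$ such that, for almost every $x$ and every nonzero $\zeta\in\mathbb C^D$,

$$w=-\zeta^*\,\nabla F(x)\,\Sigma\,\zeta\quad\text{satisfies}\quad \operatorname{Re}w\ge\lambda|\zeta|^2,\qquad|\arg w|\le\theta. \tag{2}$$

The first inequality implies the second for some $\theta<\pi/2$. We use either of two conditions.

- **(J)** The support of $\nu$ has a finite accumulation point.
- **(R)** The support of $\nu$ contains $q$ rationally independent numbers, and the model is $\theta$-contractive with $\theta\le\frac\pi2(1-\frac1q)$.

Neither condition asks for short gaps. For example, (J) holds for the uniform law on $[\Delta,\Delta+h]$, however large $\Delta$ and however small $h>0$.

**Sparse networks.** Let $N_j$ consist of $j$ and its parents. Our dimension-free statements for sparse networks use constants $d\ge2$ and $M\ge1$ and the following assumptions, for all $j$ and all sets $S$ of coordinates.

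- **(A1)** $|N_j|\le d$, the function $F_j$ is $M$-Lipschitz, and $\sum_{j:N_j\subseteq S}F_j(x)^2\le M(|S|+|x_S|^2)$.
- **(A2)** $M^{-1}I\preceq\Sigma\preceq MI$.
- **(A3)** $\int e^{|x_S|^2/M}\mathrm d\rho\le M^{|S|}$.

These assumptions allow strong coupling, feedback, hubs, and multistability. For instance, let $F_j$ be $-a_jx_j$ plus a bounded Lipschitz function of $d$ coordinates, with the $a_j$ in a fixed positive interval. The stationary state is then a Gaussian vector of bounded covariance plus a vector with bounded entries, which gives (A3). Every model (1) satisfies (A1)–(A3) with $d=\max(D,2)$ and some $M$.

## 3 METHOD

### 3.1 Virtual replicates

For a bounded function $\varphi$, call $f(x)=\int\varphi(y)K_a(x,\mathrm dy)$ a *response* of sensor $a$. Consider readings $Y_0,\dots,Y_k$ separated by lags $t_1,\dots,t_k$. Given the schedule, the mean of $\prod_r\varphi_r(Y_r)$ is

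$$u(t_1,\dots,t_k)=\mathbb E\big[f_0(X_0)\,f_1(X_{t_1})\cdots f_k(X_{t_1+\dots+t_k})\big]. \tag{3}$$

By skipping readings, the data determine $u$ on $\Lambda^k$. We want its values near the origin. When the lags vanish, repeated readings of one sensor give powers of its response, and readings of different sensors give simultaneous moments.

### 3.2 Continuation in the observation gap

Two theorems connect the observed lags to the origin. Neither assumes that the drift or the sensors are analytic.

**Theorem 3.1 (Analyticity for sparse networks).** *Assume (A1)–(A3). There are a constant $C$ and a convex open set $\Omega\subset\mathbb C$, symmetric about the real axis and containing $(0,\infty)$, both depending only on $(d,M)$, with the following property. If $\phi$ is a bounded measurable function of $k$ coordinates, then $t\mapsto P_t\phi\in L^1(\rho)$ extends holomorphically to $\Omega$, and*

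$$\sup_{z\in\Omega}\|P_z\phi\|_1\le C^k\|\phi\|_\infty .$$

**Theorem 3.2 (The generator inherits the sector of the Jacobian).** *Suppose (1) is $\theta$-contractive. For all $f,g\in L^2(\rho)$, the function $t\mapsto\langle f,P_tg\rangle$ extends holomorphically to $|\arg z|<\pi/2-\theta$, where it is bounded by $\|f\|_2\|g\|_2$. The angle cannot be increased.*

Appendices A and B give the proofs. From now on, $\Omega$ denotes the domain of Theorem 3.1 under (J), and the sector $|\arg z|<\pi/(2q)$ under (R).

**Lemma 3.3 (Universal gap weights).** *A bounded holomorphic function on $\Omega$ that vanishes on $\Lambda$ is zero. For all $s,\eta>0$ there is a signed measure $w$, with finite support in $\Lambda$, such that every bounded holomorphic $v$ on $\Omega$ satisfies*

$$\Big|v(s)-\int v\,\mathrm dw\Big|\le\eta\sup_\Omega|v|.$$

The weights depend on the system only through $\Omega$. Appendix C proves the lemma.

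### 3.3 Two readouts without calibration

Suppose sensor $j$ has an unknown increasing mean $\xi_j=m_j(x_j)\in[0,1]$. Applying gap weights to (3) estimates $\langle f,1\rangle$ and $\langle f,\mathcal Lg\rangle$ for polynomials $f,g$ in $\xi$.

For the dynamics layer, we score each candidate set $S\ni j$ of size at most $d$ by

$$Q_j(S)=\min_{p\in\mathcal P}\Big\{\|p(\xi_S)\|_2^2-2\langle p(\xi_S),\mathcal L\xi_j\rangle\Big\}, \tag{4}$$

where $\mathcal P$ is a fixed finite set of polynomials. We select the smallest set whose score is nearly minimal.

For the synchronous layer, put $\mathcal E(f,g)=-\langle f,\mathcal Lg\rangle-\langle g,\mathcal Lf\rangle$. We compute

$$\frac{\mathcal E(p(\xi_i),\tilde p(\xi_j))}{\sqrt{\mathcal E(p(\xi_i),p(\xi_i))\;\mathcal E(\tilde p(\xi_j),\tilde p(\xi_j))}} \tag{5}$$

over a fixed finite set of increasing polynomials $p,\tilde p$, and keep the value of largest modulus. The modulus is nearly maximal when the polynomials nearly invert the sensors. The selected value approximates the innovation correlation $\mathsf R_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$, and $\mathsf R^{-1}$ has the support of $\Theta$.

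## 4 THEORY

### 4.1 Identification

Consider two systems with the same sensor labels, both read on the serial schedule with gap law $\nu$. Their dimensions may differ. Assume (J), or assume (R) for both with the same $q$.

**Theorem 4.1 (Sampling theorem).** *If the two data sequences have the same law, then the continuous-time signals $Z$ and $Z'$ have the same finite-dimensional distributions.*

This statement places no condition on the sensors and allows hidden variables. Under observability, the signal determines the system.

**Theorem 4.2 (Complete identification).** *Suppose both systems are observable. Their data have the same law if and only if $D=D'$ and there is an invertible affine map $\psi(x)=Ux+c$ such that*

$$F'\circ\psi=UF,\qquad \Sigma'=U\Sigma U^\top,\qquad \rho'=\psi_*\rho,\qquad K_a'(\psi(x),\cdot)=K_a(x,\cdot)\ \text{ a.e., for all }a.$$

*If both systems have coordinate sensors, then $U$ is diagonal. In particular, $G_{\rm dyn}=G_{\rm dyn}'$ and $G_{\rm inst}=G_{\rm inst}'$.*

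With coordinate sensors, only the origin, scale, and sign of each variable are lost. There is no exceptional set of drifts. For identification up to a general affine map, far fewer sensors suffice.

**Proposition 4.3 (One sensor).** *Fix $\Sigma$ and $h_0\in C^\infty(\mathbb R^D)$. For Lebesgue-almost every polynomial $p$ of degree at most $4D+1$, the following holds for every drift. If the output law of some sensor is an injective measurable function of $h_0(x)+p(x)$, then the system is observable.*

Thus one slow stream of bits determines, among observable systems, the dimension and the whole nonlinear diffusion up to affine coordinates. Appendix C proves these three results.

### 4.2 Support recovery

For a finite-sample guarantee we add smoothness and margins.

- **(A4)** Each $F_j$ is $C^2$ with $\|\nabla^2F_j\|\le M$, and each row of $\Theta$ has at most $d$ nonzero entries. Every dynamics edge has $\|\partial_iF_j\|_2\ge\gamma$, and every synchronous edge has $|\Theta_{ij}|\ge\gamma$.
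- **(A5)** Sensor $j$ returns values in $[0,1]$ with mean $m_j(x_j)$. The first three derivatives of $m_j$ are bounded by $M$, and $m_j'(x)\ge M^{-1}e^{-Mx^2}$.

The edge strengths are those of Anonymous (2026, Corollary 4.1). Assumption (A5) includes logistic and probit bits. After a logistic transformation of the reading, it also includes additive noise from any tight family of laws.

**Theorem 4.4 (Two-layer recovery from logarithmically many episodes).** *Assume (A1)–(A5), and (J) or (R). There are constants $A$ and $T$, depending only on $(d,M,\gamma,\nu)$ and, under (R), on $q$, with the following property. Given*

$$n\ge A\log(D/\delta)$$

*independent stationary episodes of duration $T$ on the parallel schedule, the readouts (4) and (5) recover both graphs exactly with probability at least $1-\delta$. Beyond reading the data, they use $O(nD^d)$ arithmetic operations and $D$ linear programs with $O(D)$ variables and constraints.*

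The algorithm does not know the functions $m_j$. Its polynomials and gap weights form a finite table that does not depend on $D$. Appendix D gives the proof.

## 5 LIMITS OF RECOVERY

**Proposition 5.1 (Regular gaps fail).** *For all $h>0$ and $\theta\in(0,\pi/2)$, there are two $\theta$-contractive linear models in dimension two that have the same law at times $0,h,2h,\dots$. Both graphs are empty in one model and complete in the other.*

For $0<\theta\le\pi/4$, the number of gap lengths is therefore settled. One is insufficient even with perfect sensors, and any two with irrational ratio suffice even with unknown binary sensors.

**Proposition 5.2 (The cost of slow channels).** *Let $D\ge16$, $\gamma\le1/4$, and $\Delta\ge1$. Consider any schedule, independent of the process, in which readings of the same variable within an episode are at least $\Delta$ apart. Suppose each variable is read at most $N$ times in expectation, over all episodes. If a procedure recovers $G_{\rm dyn}$ with probability at least $1/2$ throughout (A1)–(A4), with $d=2$ and a sufficiently large absolute $M$, then*

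$$N\ge c\,\gamma^{-2}\Delta^{-2}e^{2\Delta}\log D$$

*for an absolute $c>0$. This holds even for noiseless readings.*

The hard instances hide a dynamics edge behind a synchronous edge. Appendix E proves both propositions.

## 6 RELATED WORK

**Sampling and structure recovery.** The two-layer target comes from Anonymous (2026), as do the questions of measurement noise and missing channels. Linear aliasing is classical (Phillips, 1973; Hansen & Sargent, 1983), and Proposition 5.1 is an instance of it. Random sampling as a remedy for spectral aliasing goes back to Shapiro & Silverman (1960). Hansen & Scheinkman (1995) and Nickl (2024) identify reversible diffusions from complete states at a fixed gap. High-dimensional drift recovery has been studied with continuous or finely sampled states (Bento et al., 2010; Amorino et al., 2024; Marushkevych et al., 2025). Hayashi & Yoshida (2005) estimate covariation from asynchronous data as the gaps vanish. In quantum learning, Möbus et al. (2026) use interpolation in time to estimate a generator, and Shin et al. (2026) study a minimum evolution time.

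**Unknown observation mechanisms.** Identification from physical replicates goes back to Kotlarski (1967). General-state hidden Markov results assume, for example, injective observation operators (Hu & Shum, 2012) or additive noise (Gassiat et al., 2020). A binary sensor satisfies neither assumption. Singer & Coifman (2008), Hasan et al. (2022), and Wang et al. (2026) use local covariance to restrict latent changes of coordinates. The last step of Theorem 4.2 uses that idea, once Theorem 4.1 has supplied the continuous-time signal. Proposition 4.3 follows the dimension count of Takens (1981) and Sauer et al. (1991), with iterated covariations in place of delays.

**Analytic tools.** Chill et al. (2005) determine the sector of analyticity for linear drifts. We know of no earlier version of Theorem 3.2 for nonlinear, nonreversible drifts. Its key identity is similar in spirit to the covariance representation of Helffer & Sjöstrand (1994). Theorem 3.1 combines moving Gaussian weights (Aronson, 1968) with a scale of norms, as in Ovsyannikov's method, and an expansion over coordinate sets. Related cluster expansions appear in Roelly & Ruszel (2013). Our sparse inversion step is that of Cai et al. (2011).

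## 7 DISCUSSION AND CONCLUSION

Long gaps, separate timestamps, and unknown sensors do not prevent identification of the two layers, even in combination. For sparse networks, they multiply the sample size by a factor that does not depend on the dimension.

The results concern information and scaling. The constant in Theorem 4.4 comes partly from compactness, may be very large, and is not matched by Proposition 5.2. We assume stationarity, a Lipschitz drift, and sensor noise without memory. We also leave open whether two incommensurate gaps suffice outside condition (R).

# Appendix

## A Analyticity for Sparse Networks

Assume (A1)–(A3). In this appendix $C$ depends only on $(d,M)$. Let $\mu_\kappa=\mathcal N(0,\kappa^{-1}I)$, and let $|g|_\kappa$ be the norm of $L^2(\mu_\kappa)$.

**Lemma A.1 (Gaussian comparison).** *There are $b_0\ge1$ and $\kappa_1>0$, depending only on $(d,M)$, such that every measurable function $g$ of $x_S$ satisfies*

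$$\|g\|_1\le b_0^{|S|}\,|g|_{1/M},\qquad \int|g|\,\mathrm d\mu_{\kappa_1}\le b_0^{|S|}\,\|g\|_2. \tag{6}$$

*In particular, $\rho$ is equivalent to Lebesgue measure.*

*Proof.* We remove the drift of the coordinates in $S$. Set $s=1/(6M^3)$, $B=(\Sigma^{1/2}W)_S$, and

$$V_t=-\int_0^tF_S(X_r)^\top\Sigma_{SS}^{-1}\,\mathrm dB_r,\qquad \Gamma=\exp(V_s-[V]_s/2).$$

The set $S^+=\bigcup_{j\in S}N_j$ has at most $d|S|$ elements. By Jensen's inequality in time, stationarity, and (A1)–(A3),

$$\mathbb Ee^{6[V]_s}\le\int e^{(|S^+|+|x_{S^+}|^2)/M}\,\mathrm d\rho\le(eM)^{d|S|}.$$

Hence Novikov's condition holds. The bound $\mathbb E\Gamma^p\le(\mathbb Ee^{(2p^2-p)[V]_s})^{1/2}$ gives $\mathbb E\Gamma^2,\ \mathbb E\Gamma^{-1}\le C^{|S|}$.

Under the measure with density $\Gamma$, the vector $(X_s)_S$ has density $\mathfrak q(y)=\int\mathfrak n(y-x_S)\,\mathrm d\rho(x)$, where $\mathfrak n$ is the density of $\mathcal N(0,s\Sigma_{SS})$. We have

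$$\mathfrak n(y-x_S)\le C^{|S|}e^{-|y-x_S|^2/M}\le C^{|S|}e^{-|y|^2/(2M)}e^{|x_S|^2/M}.$$

Thus $\mathfrak q(y)\le C^{|S|}e^{-|y|^2/(2M)}$. Jensen's inequality and $\int|x_S|^2\mathrm d\rho\le C|S|$ give $\mathfrak q(y)\ge C^{-|S|}e^{-M|y|^2/s}$. Finally, Cauchy–Schwarz yields

$$\|g\|_1^2\le\mathbb E\Gamma^{-1}\int|g|^2\mathfrak q,\qquad \int|g|\,\mathfrak q\le(\mathbb E\Gamma^2)^{1/2}\|g\|_2 .$$

These inequalities imply (6) with $\kappa_1=2M/s$. □

For $b\ge1$, define

$$\|\phi\|_{b,\kappa}=\inf\Big\{\sum_Sb^{|S|}|g_S|_\kappa:\ \phi=\sum_Sg_S,\ \ g_S\text{ depends only on }x_S\Big\}.$$

For fixed $D$, this norm is equivalent to $|\cdot|_\kappa$. If $f$ depends on one coordinate and $|f|\le1$, then

$$\|f\phi\|_{b,\kappa}\le b\,\|\phi\|_{b,\kappa}. \tag{7}$$

**Lemma A.2 (Short complex times).** *Let $b\ge1$ and $0<\kappa\le1/(2M)$. There is $\tau>0$, depending only on $(d,M,b,\kappa)$, such that for every $\phi\in L^2(\mu_\kappa)$ the map $t\mapsto P_t\phi$ extends holomorphically to*

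$$\mathsf S_\tau=\{0<|z|<\tau,\ |\arg z|<\pi/3\},$$

*with $\|P_z\phi\|_{b,2\kappa}\le\|\phi\|_{3b,\kappa}$.*

*Proof.* By linearity and uniqueness of holomorphic extensions, it suffices to prove

$$\|P_zf\|_{b,2\kappa}\le(3b)^{|R|}|f|_\kappa \tag{8}$$

for $f$ depending on a nonempty set $R$ of coordinates.

*Step 1: regularization.* First take $f\in C_c^\infty(\mathbb R^R)$. Mollify $F_j$ at scale $1/(nM)$ and compose it with $n\tanh(\cdot/n)$. The resulting drifts are bounded together with all their derivatives, and they converge locally uniformly to $F$. They satisfy (A1) with the same sets $N_j$ and with $4M$ in the growth bound. Until Step 4 we work with one of these drifts.

*Step 2: lifting to coordinate sets.* Let $\mathcal S$ be the family of sets reachable from $R$ by moves $U\mapsto U\cup N_j$ with $j\in U$. It contains at most $2^k$ sets of size $k$. To see this, fix $S\in\mathcal S$ and process a list that initially contains $R$. For each entry $j$, record whether $N_j\subseteq S$, and if so append its new members in increasing order. The final list is $S$, so the $|S|$ recorded bits determine $S$.

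Consider the finite parabolic system

$$\partial_tg_S=\tfrac12\operatorname{tr}(\Sigma_{SS}\nabla^2g_S)+\sum_{\substack{U\in\mathcal S,\ j\in U\\U\cup N_j=S}}F_j\,\partial_jg_U,\qquad S\in\mathcal S, \tag{9}$$

where $g_S$ is a function of $x_S$, $g_R(0)=f$, and the other initial values vanish.

Pose (9) in $\bigoplus_SL^2(\mathbb R^S,e^{-\sum_{i\in S}|x_i|}\mathrm dx_S)$. Its form is a closed nonnegative symmetric form plus terms bounded by a multiple of $\|\nabla g\|\|g\|$. It therefore generates a holomorphic semigroup on $\operatorname{Re}z>0$ (Kato, 1995, Chapters VI and IX). We do not use the bounds of this semigroup, which depend on $D$ and $n$.

Summing (9) shows that $\sum_Sg_S$ solves $\partial_tv=\mathcal Lv$ with initial value $f$. Uniqueness of energy solutions gives $\sum_Sg_S(t)=P_tf$.

*Step 3: a dimension-free energy estimate.* Fix $|\alpha|<\pi/3$. For a constant $\sigma$ chosen below, let

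$$\beta_r=9b^2e^{-\sigma r},\qquad\kappa_r=\kappa e^{\sigma r},\qquad0\le r\le\tau:=\frac{\log2}{\sigma}.$$

Evaluating $g_S$ at $re^{i\alpha}$, define

$$\mathsf E=\sum_S\beta_r^{|S|}|g_S|_{\kappa_r}^2,\qquad \mathsf D=\sum_S\beta_r^{|S|}|\nabla g_S|_{\kappa_r}^2,$$

$$\mathsf W=\sum_S\beta_r^{|S|}\int(|S|+|x_S|^2)|g_S|^2\,\mathrm d\mu_{\kappa_r}.$$

The Gaussian weights and their derivatives are dominated by the exponential weights of Step 2. We may therefore differentiate $\mathsf E$ in $r$ and integrate by parts. There are three contributions.

The second-order terms contribute at most $-\mathsf D/(2M)+M\sqrt{\mathsf D\mathsf W}$, since $\cos\alpha\ge1/2$ and $\kappa_r\le1$.

For the drift terms, $S=U\cup N_j$ implies $\beta_r^{|S|}\le(9b^2)^{d/2}\beta_r^{|U|/2}\beta_r^{|S|/2}$. Each pair $(S,j)$ arises from at most $2^d$ sets $U$. Cauchy–Schwarz over the pairs $(U,j)$ bounds the contribution by

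$$2(9b^2)^{d/2}\,\mathsf D^{1/2}\Big(2^d\sum_S\beta_r^{|S|}\int\sum_{j:N_j\subseteq S}F_j^2\,|g_S|^2\,\mathrm d\mu_{\kappa_r}\Big)^{1/2}\le4\sqrt{M(18b^2)^d}\,\sqrt{\mathsf D\mathsf W}.$$

The weight on $\mathbb R^S$, including the factor $\beta_r^{|S|}$, has logarithmic derivative $-\frac\sigma2(|S|+\kappa_r|x_S|^2)$. It contributes at most $-\sigma\kappa\mathsf W/2$.

Put $C_1=M+4\sqrt{M(18b^2)^d}$ and $\sigma=MC_1^2/\kappa$. Then

$$\mathsf E'\le-\frac{\mathsf D}{2M}+C_1\sqrt{\mathsf D\mathsf W}-\frac{MC_1^2}{2}\mathsf W\le0.$$

The weights decrease pointwise in $r$. Hence, for $z\in\mathsf S_\tau$,

$$\sum_S(9b^2/2)^{|S|}\,|g_S(z)|_{2\kappa}^2\le(9b^2)^{|R|}|f|_\kappa^2 .$$

By Cauchy–Schwarz and the count in Step 2,

$$\sum_Sb^{|S|}|g_S(z)|_{2\kappa}\le\Big(\sum_{k\ge1}2^k(2/9)^k\Big)^{1/2}(3b)^{|R|}|f|_\kappa\le(3b)^{|R|}|f|_\kappa .$$

*Step 4: limits.* For real $t$, the regularized functions $P_tf$ converge pointwise and boundedly as $n\to\infty$. Vitali's theorem in $L^2(\mu_{2\kappa})$ gives the extension and (8) for $F$. Density extends (8) to every $f\in L^2(\mu_\kappa)$ depending on $x_R$. At real times this extension is still $P_tf$, because $L^2(\mu_\kappa)$ and $L^2(\mu_{2\kappa})$ embed continuously in $L^1(\rho)$ by (6). □

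**Proof of Theorem 3.1.** Apply Lemma A.2 with $b=b_0$ and $\kappa=1/(2M)$, and let $\Omega=[0,\infty)+\mathsf S_\tau$. On $t+\mathsf S_\tau$, define the extension by $P_tP_{z-t}\phi$. A nonempty intersection of two such sets is convex and contains a real interval, so the definitions agree. Since $P_t$ contracts $L^1(\rho)$, inequality (6) gives

$$\sup_{z\in\Omega}\|P_z\phi\|_1\le\|\phi\|_{3b_0,\,1/(2M)}. \tag{10}$$

For a bounded function of $k$ coordinates, the right side is at most $(3b_0)^k\|\phi\|_\infty$. □

## B The Sector Theorem

**Proof of Theorem 3.2.** Suppose first that $F$ is smooth, with bounded derivatives of every positive order. Let $\Phi_t$ be the stochastic flow. By (2),

$$\Theta\nabla F+\nabla F^\top\Theta\preceq-2\lambda\Theta^2 .$$

Thus $\nabla\Phi_t$ decays exponentially, uniformly in the starting point and the noise. Higher derivatives solve the same linear equation, forced by products of lower derivatives, so they also decay exponentially.

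Take complex-valued $f,g\in C_b^\infty$, and put $f_t=f\circ\Phi_t$ and $g_t=g\circ\Phi_t$. The function $v_t(x,y)=\mathbb E[f_t(x)g_t(y)]$ solves the backward equation of two copies driven by the same noise:

$$\partial_tv_t=\mathcal Tv_t,\qquad\mathcal T=\mathcal L_x+\mathcal L_y+\nabla_x^\top\Sigma\nabla_y .$$

Direct differentiation gives

$$(\mathcal Tw)(x,x)=\mathcal L[w(x,x)],\qquad \mathcal L_y\mathcal T-\mathcal T\mathcal L_y=-\sum_{l,i}(\nabla F(y)\Sigma)_{li}\,\partial_{y_l}\partial_{x_i}.$$

Set $B(t)=\int(\mathcal L_yv_t)(x,x)\,\mathrm d\rho(x)$. The function $\mathcal L_yv_t$ and its derivatives grow at most linearly. By the first identity and invariance of $\rho$, the term $\mathcal T\mathcal L_yv_t$ integrates to zero on the diagonal. The second identity then gives

$$B'(t)=-\mathbb E\int\nabla g_t^\top\,\nabla F\,\Sigma\,\nabla f_t\,\mathrm d\rho .$$

Since $B(0)=\langle f,\mathcal Lg\rangle$ and $B(t)\to0$, we obtain

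$$\langle f,\mathcal Lg\rangle=\int_0^\infty\mathbb E\int\nabla g_t^\top\,\nabla F\,\Sigma\,\nabla f_t\,\mathrm d\rho\,\mathrm dt. \tag{11}$$

Take $f=\bar g$. The integrand is then $\zeta^*\nabla F\,\Sigma\,\zeta$ with $\zeta=\nabla\bar g_t$. Therefore $-\langle\bar g,\mathcal Lg\rangle$ lies in the closed convex cone $|\arg w|\le\theta$.

The space $C_b^\infty$ is dense in $L^2(\rho)$, invariant under $P_t$, and contained in the generator's domain. It is thus a core. Hence $-\mathcal L$ is m-accretive with numerical range in that cone. Such an operator generates a holomorphic contraction semigroup on $|\arg z|<\pi/2-\theta$ (Kato, 1995, Theorem IX.1.24).

For general Lipschitz $F$, mollification gives drifts $F_n\to F$ uniformly and preserves (2). By contraction, the unique stationary solutions driven by the same noise differ by $O(\sup|F_n-F|)$. For bounded continuous $f,g$, the correlations and the $L^2$ norms therefore converge. Vitali's theorem gives the claim for such $f,g$, and density gives it on $L^2(\rho)$.

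For sharpness, take $D=2$, $\Sigma=I$, and $F(x)=(-I+\tan\theta\,J)x$, where $J$ is a quarter turn. This model is $\theta$-contractive. Its generator has linear eigenfunctions with eigenvalues $-1\pm i\tan\theta$, so the bound fails just outside the stated sector. □

## C Proofs of Identification

**Proof of Lemma 3.3.** Under (J), the set $\Lambda$ has an accumulation point in $(0,\infty)$, and the identity theorem applies. Under (R), let $\Delta_1,\dots,\Delta_q$ be the independent gaps. The map $z\mapsto z^q$ sends $\Omega$ onto the right half-plane. The points $(\sum_in_i\Delta_i)^q$, with $n_i\ge1$, are distinct and tend to infinity, and their reciprocals have infinite sum. They violate the Blaschke condition, so a bounded holomorphic function vanishing there is zero.

Next, there is a finite $\Lambda_0\subset\Lambda$ such that $|v|\le1$ and $v|_{\Lambda_0}=0$ imply $|v(s)|\le\eta$. Otherwise, exhaust a countable dense subset of $\Lambda$ and apply Montel's theorem. This produces a nonzero bounded holomorphic function vanishing on $\Lambda$.

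Evaluation at $s$ thus has norm at most $\eta$ on the subspace $\{v:v|_{\Lambda_0}=0\}$. Extend this restriction by Hahn–Banach, with the same norm. The difference between evaluation at $s$ and the extension vanishes on the subspace, so it is a linear combination of evaluations on $\Lambda_0$. Applying the resulting bound also to $\overline{v(\bar z)}$ lets us replace the coefficients by their real parts. □

**Proof of Theorem 4.1.** Fix sensor labels and bounded functions $\varphi_0,\dots,\varphi_k$. Let $u,u'$ be the functions (3) for the two systems. They are continuous on $[0,\infty)^k$. Indeed, for bounded measurable $f$, the map $t\mapsto f(X_t)$ is continuous in $L^2$, by stationarity and approximation with continuous functions.

Let $t\in\Lambda^k$, and write $t_r$ as a sum of $n_r$ support points. Select readings whose indices differ successively by $n_1,\dots,n_k$. With positive probability they have the prescribed labels and their lags lie in any given neighborhood of $t$. Conditioning on this event and shrinking the neighborhood gives $u(t)=u'(t)$.

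With the other lags fixed, $u$ has the form $t_r\mapsto\langle h,P_{t_r}\phi\rangle$. Here $h$ is the conditional mean of the first $r$ factors given the state at the last of their times, and $\phi=f_rP_{t_{r+1}}(f_{r+1}\cdots P_{t_k}f_k)$. Both functions are bounded.

Under (R), apply Theorem 3.2. Under (J), apply Theorem 3.1 with $(d,M)$ large enough for both systems. In either case, $u-u'$ extends in each variable separately to a bounded holomorphic function on $\Omega$. Lemma 3.3, used on one variable at a time, gives $u=u'$ on $(0,\infty)^k$. Continuity extends this to $[0,\infty)^k$.

Since zero lags are now allowed, all mixed moments of the bounded variables $\int\varphi(y)K_a(X_t,\mathrm dy)$ agree between the systems. So do their joint laws. Letting $\varphi$ range over the indicators of half-lines with rational endpoints proves the theorem. □

**Proof of Theorem 4.2.** Systems related by such a map $\psi$ clearly produce the same data. For the converse, Theorem 4.1 shows that their signals have the same law.

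*Step 1: a measurable conjugacy.* Observability gives maps $\Psi'_\varepsilon$, depending on rational times in $[0,\varepsilon]$, with $X_0'=\Psi'_\varepsilon(Z')$ almost surely. By equality of the signal laws, the variables $\Psi'_{1/n}(Z)$ coincide almost surely for all $n$. Their common value is measurable with respect to the completed germ field of $X$ at time zero. By Blumenthal's zero–one law, it equals $\psi(X_0)$ for a Borel map $\psi$.

Stationarity gives $\psi(X_t)=\Psi_1'(Z_{t+\cdot})$ almost surely for each $t$. Hence $(\psi(X_t),Z_t)_t$ and $(X_t',Z_t')_t$ have the same finite-dimensional distributions. In particular, $\rho'=\psi_*\rho$ and $K_a'(\psi(x),\cdot)=K_a(x,\cdot)$ almost everywhere.

Exchanging the systems gives maps $\Psi_1$ and $\chi$ with $X_0=\Psi_1(Z)$ and $\chi(X_0')=\Psi_1(Z')$. The pairs $(X_0,\psi(X_0))$ and $(\chi(X_0'),X_0')$ have the same law, since each is $(\Psi_1,\Psi_1')$ applied to the signal. Thus $\chi(\psi(X_0))=X_0$ almost surely. Conditioning on $\psi(X_0)$ is therefore the same as conditioning on $X_0$, and

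$$P_t(g\circ\psi)=(P_t'g)\circ\psi\quad\text{a.e.},\qquad g\in L^1(\rho'). \tag{12}$$

*Step 2: regularity.* Let $g$ be a polynomial of degree at most two. Put $v=(g-\mathcal L'g)\circ\psi$, which belongs to every $L^p(\rho)$ with $p<\infty$. Itô's formula and (12) give

$$g\circ\psi=\mathcal Rv,\qquad\mathcal R=\int_0^\infty e^{-t}P_t\,\mathrm dt.$$

Fix $p>\max(D,2)$, and choose $v_n\in C_c^\infty$ converging to $v$ in $L^{2p}(\rho)$. Then $\mathcal Rv_n\to g\circ\psi$ in that space. Applying the second inequality in (6) to $p$th powers shows that both convergences also hold in $L^p_{\rm loc}(\mathrm dx)$.

The bounded function $\mathcal Rv_n$ is a $W^{2,p}_{\rm loc}$ solution of $(1-\mathcal L)w=v_n$, as one sees by solving Dirichlet problems on increasing balls. The interior $W^{2,p}$ estimate (Gilbarg & Trudinger, 2001, Theorem 9.11) now yields

$$g\circ\psi\in W^{2,p}_{\rm loc},\qquad\mathcal L(g\circ\psi)=(\mathcal L'g)\circ\psi\quad\text{a.e.} \tag{13}$$

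*Step 3: rigidity.* Apply (13) to $x_k'$, $x_l'$, and $x_k'x_l'$. The product rule gives

$$\nabla\psi\,\Sigma\,\nabla\psi^\top=\Sigma'.$$

Thus $D'\le D$, and symmetry gives $D'=D$. After whitening both systems, $\nabla\psi$ is orthogonal, so $\partial_i\psi\cdot\partial_j\psi=\delta_{ij}$. The array $\partial_k\partial_i\psi\cdot\partial_j\psi$ is then symmetric in $(k,i)$ and antisymmetric in $(i,j)$. Such an array is zero.

Hence $\psi(x)=Ux+c$ with $U$ invertible. Equation (13) for linear $g$ gives $F'\circ\psi=UF$.

For coordinate sensors, $K_j'(\psi_j(x),\cdot)=K_j(x_j,\cdot)$ and injectivity show that $\psi_j$ is almost everywhere a function of $x_j$. So $U$ is diagonal. The identities $F_j'\circ\psi=U_{jj}F_j$ and $\Theta'=U^{-1}\Theta U^{-1}$ preserve both graphs. □

**Proof of Proposition 4.3.** Put $h=h_0+p$, and define

$$h^{[0]}=h,\qquad h^{[n+1]}=\nabla h^\top\Sigma\,\nabla h^{[n]}.$$

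The signal at rational times in $[0,\varepsilon]$ determines the continuous path $h(X)$ on that interval. The covariation of $h(X)$ and $h^{[n]}(X)$ is $\int h^{[n+1]}(X_t)\,\mathrm dt$. By induction, the signal determines each path $h^{[n]}(X)$, and in particular $H(X_0)$, where $H=(h^{[0]},\dots,h^{[2D]})$. Since $\rho$ has a density, it suffices to show that $H$ is injective outside a Lebesgue-null Borel set. Its inverse is then Borel by the Lusin–Souslin theorem.

The value $h^{[n]}(x)$ is a polynomial in the derivatives of $h$ at $x$ of order at most $n$. With $v=\Sigma\nabla h(x)$, induction gives, for $n\ge2$,

$$h^{[n]}(x)=2\,\nabla^nh(x)[v,\dots,v]+\text{terms involving only derivatives of lower order}.$$

Together with the formulas for $h^{[0]}$ and $h^{[1]}$, this triangular form shows that $H(x)$ is a submersion of the $2D$-jet of $h$ at $x$ whenever $v\neq0$.

For $y\ne x$, a polynomial of degree at most $4D+1$ can have any prescribed $2D$-jet at $x$ and zero $2D$-jet at $y$. To construct it, multiply a polynomial of degree at most $2D$ by the $(2D+1)$st power of an affine function that vanishes at $y$ but not at $x$. Consequently,

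$$\{(p,x,y):x\ne y,\ \nabla h(x)\ne0,\ H(x)=H(y)\}$$

is a submanifold of codimension $2D+1$. Its dimension is smaller than that of the space of polynomials, so its projection to that space is null.

For almost every $p$, the map $H$ is therefore injective on $\{\nabla h\ne0\}$. By Fubini's theorem, $\{\nabla h=0\}$ is null for almost every $p$. Neither exceptional set depends on $F$. □

## D From Readings to Two-Layer Support Recovery

No constant in this appendix depends on $D$ or on the particular system satisfying the assumptions.

**Lemma D.1 (Generator moments).** *Fix a degree bound and $\varepsilon>0$. There are $A_0$ and $T$ with the following property. Let $f$ be a monomial in $\xi$ and $g$ a power of one $\xi_j$, both within the degree bound. Then $n$ episodes of duration $T$ estimate $\langle f,1\rangle$ and $\langle f,\mathcal Lg\rangle$ within $\varepsilon$, with failure probability at most $A_0e^{-n/A_0}$.*

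*Proof.* Consider (3) with each factor $f_r$ equal to some $\xi_i$ or to $1$. By padding, we may use one fixed value of $k$.

*Step 1: reduction to small positive lags.* Assumptions (A1)–(A3) give $\mathbb E|X_t^i-X_0^i|^2\le C(t+t^2)$. The factors are bounded and Lipschitz, so

$$|u(t)-u(t')|\le C\max_r|t_r-t_r'|^{1/2}. \tag{14}$$

By (A1) and (A5),

$$|\mathcal Lg(x)-\mathcal Lg(y)|\le C(1+|x_{N_j}|)\,|x_{N_j}-y_{N_j}|.$$

Itô's formula therefore gives, for $s\le1$,

$$\Big|\frac{\langle f,P_sg\rangle-\langle f,g\rangle}{s}-\langle f,\mathcal Lg\rangle\Big|\le C\sqrt s .$$

The quantities $\langle f,1\rangle$, $\langle f,g\rangle$, and $\langle f,P_sg\rangle$ are values of (3) with at most one nonzero lag. Choose $s$ small, and then use (14) to replace the zero lags by a much smaller positive number. It remains to estimate $u(s_1,\dots,s_k)$ to a fixed accuracy $3\eta$, at finitely many lag vectors. Their entries can be taken smaller than any threshold $\tau_k$ depending only on $(k,d,M)$.

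*Step 2: moving to observable lags.* Put $\phi_r=f_rP_{s_{r+1}}(f_{r+1}\cdots P_{s_k}f_k)$. Alternate (7) and Lemma A.2 at most $k$ times, tripling $b$ and halving $\kappa$ each time. This gives $\tau_k$ and $C_k\ge1$ such that $\|\phi_r\|_{3b_0,1/(2M)}\le C_k$ whenever all $s_l<\tau_k$.

For arbitrary positive $t_1,\dots,t_{r-1}$,

$$u(t_1,\dots,t_{r-1},t,s_{r+1},\dots,s_k)=\langle h,P_t\phi_r\rangle,\qquad|h|\le1.$$

As a function of $t$, this extends holomorphically to $\Omega$ with bound $C_k$. Under (J) this follows from (10), and under (R) from Theorem 3.2.

Choose $w_1,\dots,w_k$ in that order by Lemma 3.3. For $w_r$, use target $s_r$ and tolerance $\eta/\big(kC_k\prod_{l<r}(1+\|w_l\|_{\rm TV})\big)$. Replace $w_k$ by the point mass at $s_k$, then $w_{k-1}$ by the point mass at $s_{k-1}$, and so on. Each replacement costs at most $\eta/k$, so

$$\Big|u(s_1,\dots,s_k)-\int u\,\mathrm dw_1\cdots\mathrm dw_k\Big|\le\eta. \tag{15}$$

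*Step 3: sampling.* The integral in (15) is a fixed finite sum over lag vectors $t\in\Lambda^k$. For one such vector, fix $t_*\in\Lambda$ and let $T_r=t_*+t_1+\dots+t_r$. Place disjoint windows of half-width $\beta$ around $T_0,\dots,T_k$. Take $T$ beyond all windows that occur.

By the definition of $\Lambda$, a single clock has probability $p_0>0$ of ticking in every window. At most $k+1$ clocks are involved. Thus, with probability at least $p_0^{k+1}$, an episode has a reading of the required sensor in each window.

In such an episode, multiply the first of these readings from each window, omitting the factors equal to $1$. The product lies in $[0,1]$. By (14), its conditional mean is within $C\sqrt\beta$ of $u(t)$. Choose $\beta$ so that the total bias in (15) is at most $\eta$. Chernoff's bound for the number of usable episodes and Hoeffding's bound for their averages make the sampling error at most $\eta$, except with probability $A_0e^{-n/A_0}$. □

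**Proof of Theorem 4.4.** We use the following consequence of (A5) twice. Take functions of $d$ or fewer state coordinates that are uniformly Lipschitz and supported in a fixed cube. Express them in the corresponding variables $\xi$, and extend them by zero to the unit cube. They remain uniformly bounded and Lipschitz, because each $m_j'$ is bounded below on the state cube. By the Arzelà–Ascoli and Weierstrass theorems, one finite set of polynomials approximates all of them uniformly, to any given accuracy.

*Dynamics layer.* By Itô's formula,

$$\ell_j:=\mathcal L\xi_j=m_j'F_j+\tfrac12\Sigma_{jj}m_j''.$$

We claim that there is $c_*>0$ with the following property. If $|S|\le d$ and $S$ omits a parent $i$ of $j$, then

$$\|\ell_j-G(x_S)\|_2^2\ge c_*\quad\text{for every measurable }G. \tag{16}$$

Draw $x\sim\mu_{\kappa_1}$, and obtain $\tilde x$ by resampling coordinate $i$. Since $G$ does not depend on that coordinate, (6) gives

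$$\mathbb E\big[m_j'(x_j)\,|F_j(x)-F_j(\tilde x)|\big]\le2b_0^{2d}\,\|\ell_j-G\|_2. \tag{17}$$

We have $\|\partial_iF_j\|_2\ge\gamma$ and $|\partial_iF_j|\le M$. By (A3), some point in a fixed bounded cube of $\mathbb R^{N_j}$ satisfies $|\partial_iF_j|\ge\gamma/2$. On the cube of half-side $r_0=\gamma/(4M\sqrt d)$ around that point, $\partial_iF_j$ has constant sign and modulus at least $\gamma/4$. With probability bounded below, $x_{N_j}$ and $\tilde x_{N_j}$ both lie in this cube and $|x_i-\tilde x_i|\ge r_0$. The left side of (17) is therefore bounded below, which proves (16).

The function $\ell_j$ grows at most linearly. By (A3), a fixed large cutoff approximates it in $L^2(\rho)$, uniformly over the class. We can thus choose $\mathcal P$ so that some $p\in\mathcal P$ has $\|p(\xi_{N_j})-\ell_j\|_2^2\le c_*/4$. Note that

$$Q_j(S)+\|\ell_j\|_2^2=\min_{p\in\mathcal P}\|p(\xi_S)-\ell_j\|_2^2 .$$

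Estimate every $Q_j(S)$ within $c_*/16$, and retain the sets whose estimate is within $c_*/2$ of the smallest. Then $N_j$ is retained, and every set omitting a parent is rejected. The smallest retained set is $N_j$.

*Synchronous layer.* Invariance of $\rho$ gives $\mathcal E(f,g)=\int\nabla f^\top\Sigma\nabla g\,\mathrm d\rho$. Put $v=(p\circ m_i)'(x_i)$ and $\tilde v=(\tilde p\circ m_j)'(x_j)$. The ratio (5) equals

$$\mathsf R_{ij}\,\frac{\langle v,\tilde v\rangle}{\|v\|_2\|\tilde v\|_2}. \tag{18}$$

If $p',\tilde p'>0$ on $[0,1]$, the second factor lies in $(0,1]$.

Fix $\eta\in(0,1/2)$. Let $\chi$ be a cutoff equal to one on a sufficiently large interval. Express $\chi/m_i'$ in the variable $\xi_i$, add a small positive constant, approximate by a positive polynomial, and integrate. This gives a fixed finite set of polynomials with positive derivative. For every $i$, the set contains a member with $\|v-1\|_2\le\eta$. For two such members, the second factor in (18) is at least $1-2\eta^2$.

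The denominators in (5) are bounded below on this finite set, by (A2), (A3), and (A5). Sufficiently accurate moments therefore estimate every ratio within $\eta$. The estimate of largest modulus is then within $\varepsilon:=2\eta^2+3\eta$ of $\mathsf R_{ij}$. Call the resulting matrix $\widehat{\mathsf R}$, with diagonal entries equal to one.

The entries of $\mathsf R^{-1}$ are $\sqrt{\Sigma_{ii}\Sigma_{jj}}\,\Theta_{ij}$. Its rows have $\ell_1$ norm at most $B=dM^2$, and its nonzero off-diagonal entries have modulus at least $\gamma/M$. For each $j$, use a linear program to find $y$ with

$$\|y\|_{\ell_1}\le B,\qquad\|\widehat{\mathsf R}y-e_j\|_{\ell_\infty}\le B\varepsilon .$$

The vector $\mathsf R^{-1}e_j$ is feasible. Every feasible $y$ satisfies $\|\mathsf Ry-e_j\|_{\ell_\infty}\le2B\varepsilon$, and hence $\|y-\mathsf R^{-1}e_j\|_{\ell_\infty}\le2B^2\varepsilon$. Choose $\eta$ so that this is less than $\gamma/(2M)$. Thresholding at $\gamma/(2M)$ recovers $G_{\rm inst}$.

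*Sample size.* The two readouts require $O(D^d)$ moments of bounded degree, each to a fixed accuracy. Lemma D.1 and a union bound give the stated sample size. Each moment estimate takes $O(n)$ operations. □

## E Proofs of the Lower Bounds

**Proof of Proposition 5.1.** Let $\omega^2=1+(2\pi/h)^2$, and define

$$A_1=-aI,\qquad A_2=-aI+\begin{pmatrix}0&1+\omega\\1-\omega&0\end{pmatrix},\qquad\Sigma_l=-(A_l+A_l^\top).$$

For $a>1$, both covariances are positive definite and both models have stationary law $\mathcal N(0,I)$. Since $(A_2+aI)^2=-(2\pi/h)^2I$, we have $e^{hA_1}=e^{hA_2}$. The sampled Gaussian processes therefore have the same law.

The first model has no edges, and the second has all possible edges in both layers. Finally, $-A_l\Sigma_l=2a^2I+O(a)$, so both models are $\theta$-contractive for large $a$. □

**Proof of Proposition 5.2.** For $l\le\lfloor D/2\rfloor$, set

$$(X^{2l-1},X^{2l})=(V_l,\ V_l+U_l),$$

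where all $V_l$ and $U_l$ are independent stationary Ornstein–Uhlenbeck processes of variance one. Each $V_l$ has decay rate $1$, and $U_l$ has rate $a_l$. If $D$ is odd, add one independent coordinate.

The drift of coordinate $2l$ is $(a_l-1)x_{2l-1}-a_lx_{2l}$, and $\Theta_{2l-1,2l}=-1/(2a_l)$. Under hypothesis $l$, let $a_l=1+\gamma$ and let all other rates equal $1$. These models satisfy (A1)–(A4) with $d=2$ and an absolute $M$. Each has exactly one dynamics edge, and that edge identifies $l$.

Reveal all paths $V_l$ to the procedure. The remaining information consists of readings of the processes $U_l$. Compare hypothesis $l$ with the model in which all rates equal $1$. Only transitions of $U_l$ contribute to the Kullback–Leibler divergence.

At a lag $t\ge\Delta\ge1$, the two correlations are $c_1=e^{-(1+\gamma)t}$ and $c_0=e^{-t}$. With $r=(1-c_1^2)/(1-c_0^2)\ge1$, one transition contributes

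$$\frac12\Big(r-1-\log r+\frac{(c_0-c_1)^2}{1-c_0^2}\Big)\le C(c_0-c_1)^2\le C\gamma^2\Delta^2e^{-2\Delta}.$$

By Fano's inequality, success probability $1/2$ requires

$$CN\gamma^2\Delta^2e^{-2\Delta}\ge\tfrac12\log\lfloor D/2\rfloor-\log2 .$$

For $D\ge16$, the right side is at least a positive constant times $\log D$. □
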